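# MINIMAX CALIBRATION WITH FUNCTIONAL DATA WITHOUT SMOOTHNESS OF THE MEAN

Claude

*Autonomous unpublished manuscript*

*Abstract:* A scalar $Y$ is to be predicted from a curve $X=r(Y)+e$, where $e$ is a Gaussian process with unknown covariance operator. The density-based inverse calibration estimator is known to be consistent in this model when $r$ is smooth and the eigenvalues of the noise are simple. This paper determines the minimax rate for estimating $E(Y|X)$. If the curves $r(y)$ have regularity $\beta>0$ relative to the noise, the rate is exactly $n^{-2\beta/(2\beta+1)}$. It is the same whether $r$ is linear in $y$ or merely measurable, and it persists when the signal also depends on unobserved variables. One estimator attains it for every $\beta$, without eigenvalue gaps, and remains consistent outside the model. A convex quadratic program attains it up to an arbitrarily small power of $n$.

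*Key words and phrases:* Calibration, Functional data, Gaussian mixture, Inverse regression, Metric entropy, Minimax rate.

## 1. Introduction

In a calibration problem, a quantity $Y$ produces an instrument reading $X$, and one wants to recover the quantity from the reading. A typical case is spectroscopy, where $Y$ is a concentration and $X$ is a spectrum. The natural model is then $X=r(Y)+e$, with $e$ a Gaussian process. The best predictor in mean square is $\gamma(x)=E(Y|X=x)$, and it has to be learned from $n$ independent copies of $(X,Y)$.

Hernández, Biscay, Villa-Vialaneix and Talavera (2015), hereafter HBVT, studied the Density-Based Inverse Calibration (DBIC) estimator of $\gamma$. It inserts estimates of $r$ and of the covariance of $e$ into Bayes' formula, as Lwin and Maritz (1980) did for scalar readings. Their Theorem 1 gives pointwise convergence in probability, without a rate. Among other conditions, it requires that $r$ and the density of $Y$ be twice continuously differentiable, that this density be bounded below, and that the eigenvalues of the noise be simple. The tuning depends on the gaps between these eigenvalues.

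Rates are known for neighboring problems. For general smooth regression functions of a curve they are typically logarithmic (Mas, 2012; Meister, 2016). Polynomial rates hold when $Y$ takes two values, so that only two mean curves are unknown. For classification with Wiener noise they were obtained by Cadre (2013) and Gadat et al. (2020). Wang et al. (2021) treat Gaussian processes with known eigenfunctions, and Hu et al. (2025) estimate the eigenfunctions. The closest work with infinitely many mean curves is that of Delaigle and Meister (2021), who estimate the density of a random signal observed in known Wiener noise. They assume stretched-exponential decay of the second moments of the signal coefficients, and their upper and lower exponents differ.

We know of no minimax rate for the calibration model with a continuous $Y$ and an unknown covariance. The aim of this paper is to find it. One might expect the smoothness of $y\mapsto r(y)$ to enter the rate, but it does not. The reason is that $\gamma$ is a ratio of two mixtures of exponentials. Proposition 2 shows that the class of all such ratios has metric entropy of no larger order than the set in which a single signal lies. We therefore fit the ratio directly and never estimate $r$.

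Several of the tools are classical. Taylor expansions and moment tensors were used to bound the entropy of Gaussian mixtures by Ghosal and van der Vaart (2001) and Doss et al. (2023). Expansions over blocks of variables are used for Kolmogorov widths by Cohen and DeVore (2016) and Li and Zhang (2026). We also use Maurey's sampling argument (Pisier, 1981), the penalized selection of Barron (1991), and operator comparisons familiar from spectral regularization (Blanchard and Mücke, 2018). The new step is a count of the interactions of all orders that loses no logarithmic factor and is valid for every sub-Gaussian design.

Section 2 presents the estimator and the upper and lower bounds. Section 3 gives a version computable by convex programming, and Section 4 concludes. All proofs are in the Appendix.

## 2. Functional Calibration by Ratio Fitting

### Presentation of the method

Let $\mathcal X$ be an infinite-dimensional separable Hilbert space, such as $L_2([0,1])$. Let $(x_i,y_i)_{i\le n}$, $n\ge2$, be independent copies of $(X,Y)\in\mathcal X\times\mathbb R$. The model is

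$$X=S+e, \tag{2.1}$$

where $e$ is independent of $(Y,S)$ and has a centered Gaussian law $P_0$. Its covariance is $\Gamma=\sum_j\lambda_j\varphi_j\otimes\varphi_j$, with $\lambda_1\ge\lambda_2\ge\dots>0$ and $(\varphi_j)$ an orthonormal basis. The model of HBVT is the case $S=r(Y)$. Errors are measured in the norm $\|\cdot\|_X$ of $L_2(P_X)$, so that $\|h-\gamma\|_X^2$ is the excess prediction error of $h$.

When $S$ lies in the range of $\Gamma^{1/2}$, the density of $X$ given $S$ with respect to $P_0$ is the exponential of an affine function of $x$. By Bayes' formula, $\gamma$ is then a ratio of two mixtures of such exponentials. We use finite-dimensional ratios of the same kind.

For $p=2^J-1$, split $u\in\mathbb R^p$ into blocks $u_{[a]}=(u_j)_{2^{a-1}\le j<2^a}$, $1\le a\le J$. Let $\mathcal M(J,\beta,\rho)$ be the set of probability measures $\mu(dy,db)$ on

$$[-1,1]\times\{b\in\mathbb R^p:\ \|b_{[a]}\|\le\rho2^{-\beta a}\text{ for all }a\}$$

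such that $\int b\,d\mu=0$. Put

$$f_\mu(u)=\int e^{\langle b,u\rangle}d\mu,\qquad g_\mu(u)=\int y\,e^{\langle b,u\rangle}d\mu,\qquad \gamma_\mu=g_\mu/f_\mu .$$

Translating $b$ does not change $\gamma_\mu$, so the centering is only a normalization. By Jensen's inequality it gives $f_\mu\ge1$. For real $f$ and $g$, let $[g/f]$ be the point of $[-1,1]$ nearest to $g/\max(f,1)$.

The estimator is built in three steps. Let $m=\lfloor n/2\rfloor$ and $N=n-m$.

1. Compute $\hat\Sigma=m^{-1}\sum_{i\le m}x_i\otimes x_i$, with eigenvalues $\hat\lambda_1\ge\hat\lambda_2\ge\dots\ge0$ and orthonormal eigenvectors $\hat\varphi_j$. For $t>0$, define the scores
$$U_{J,t}(x)=\Big(\langle x,\hat\varphi_j\rangle\big/\sqrt{\hat\lambda_j+t}\Big)_{j<2^J}.$$

2. For $J,L\ge1$ and $\beta,\rho>0$, take the finite set $\mathcal N(J,L,\beta,\rho)$ given by Proposition 2 below. Its elements have the form $[g/f]$ with $f,g$ polynomials on $\mathbb R^p$, and it does not depend on the data. For all positive integers $J,L,l_1,l_2,l_3$, form the candidates
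$$h=h_0\circ U_{J,2^{-l_3}},\qquad h_0\in\mathcal N(J,L,l_1/L,l_2).$$
Give each of them the weight
$$\ell(h)=\log|\mathcal N(J,L,l_1/L,l_2)|+J+L+l_1+l_2+l_3 .$$

3. Let $\hat\gamma$ be a candidate that minimizes
$$\sum_{i>m}(y_i-h(x_i))^2+32\,\ell(h).$$

Only finitely many candidates have weight below any given level, so the minimum is attained. Ties are broken by a fixed enumeration. The procedure has no parameter to tune.

### Beyond a single analyte

Model (2.1) puts no restriction on the dependence between $Y$ and $S$. It includes $S=r(Y,Y')$, where $Y'$ collects any number of unrecorded constituents, possibly correlated with $Y$. In that case $X$ given $Y$ need not be Gaussian.

The model is also preserved when $Y$ is replaced by a function of $Y$. Applying the upper bounds below to $1\{Y\le y\}$ gives the same rates for $P(Y\le y|X)$, with constants free of $y$, whether or not $Y$ is bounded.

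### Consistency and rates

The basic assumption is the following.

(B1) $|Y|\le1$ and $E\|X\|^2<\infty$.

Any known bound on $Y$ can be rescaled to 1. Assumption (A5) of HBVT already makes $Y$ bounded when its support is an interval. The rates require two quantitative assumptions on model (2.1).

(B2) $\lambda_j\le\Lambda j^{-\alpha}$ for all $j$, where $\alpha>1$ and $\Lambda>0$.

(B3) $\sum_j\langle S,\varphi_j\rangle^2/\lambda_j^{1+2\nu}\le R^2$ almost surely, where $\nu,R>0$.

Let $\mathcal P=\mathcal P(\alpha,\nu,\Lambda,R)$ be the set of laws of $(X,Y)$ satisfying (2.1) and (B1)–(B3). Define

$$\beta=\alpha\nu,\qquad L_n=\Big\lceil\frac{\log_2n}{2\beta+1}\Big\rceil,\qquad t_n=2^{-\lceil\alpha L_n\rceil}.$$

For $S=r(Y)$, (B3) only says that $r$ takes its values in an ellipsoid. It imposes no continuity in $y$. The eigenfunctions are unknown, and the eigenvalues may be repeated or decay arbitrarily fast.

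Call a law $Q$ on $\mathbb R^p$ *$\kappa$-sub-Gaussian* if $\|\langle v,\cdot\rangle\|_{L_q(Q)}\le\kappa\sqrt q\,\|v\|$ for all $v\in\mathbb R^p$ and $q\ge1$. There is one proposition for each step of the method.

- The first step reduces $\gamma$ to a finite-dimensional ratio. This works although $\hat\Sigma$ does not estimate $\Gamma$.

**Proposition 1.** *There are constants $n_0,\kappa,\rho,C$, depending only on $(\alpha,\nu,\Lambda,R)$, with the following property. Let $U=U_{L_n,t_n}$. For every law in $\mathcal P$ and $n\ge n_0$, there is an event $\Omega_n$, determined by $x_1,\dots,x_m$ and of probability at least $1-1/n$, on which:*

*(i) the image of $P_X$ under $U$ is $\kappa$-sub-Gaussian;*

*(ii) some $\mu\in\mathcal M(L_n,\beta,\rho)$ satisfies $\|\gamma-\gamma_\mu\circ U\|_X\le C2^{-\beta L_n}$.*

- The second step discretizes the ratios. The measure $\mu$ is arbitrary, yet accuracy $\epsilon$ needs only $\exp(C\epsilon^{-1/\beta})$ candidates. This is the order needed to approximate a single vector $b$.

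**Proposition 2.** *For all integers $J,L\ge1$ and all $\beta,\rho>0$, there is a finite set $\mathcal N=\mathcal N(J,L,\beta,\rho)$ of functions $[g/f]$, with $f,g$ polynomials, such that*

$$\log|\mathcal N|\le C_12^L\qquad\text{and}\qquad\min_{h\in\mathcal N}\|h-\gamma_\mu\|_{L_2(Q)}\le C_22^{-\beta L}$$

*for every $\mu\in\mathcal M(J,\beta,\rho)$, every $\kappa>0$ and every $\kappa$-sub-Gaussian $Q$. Here $C_1=C_1(\beta)$ and $C_2=C_2(\beta,\rho\kappa)$ are locally bounded functions that do not depend on $J$ or $L$.*

- The third step selects a candidate. The following bound is a form of Barron's (1991) inequality.

**Proposition 3.** *Under (B1),*

$$E\big(\|\hat\gamma-\gamma\|_X^2\,\big|\,x_1,\dots,x_m\big)\le\inf_h\Big\{2\|h-\gamma\|_X^2+\frac{64\,\ell(h)}N\Big\},$$

*where the infimum is over all candidates.*

These propositions lead to the main result.

**Theorem 1.** *(i) For every law satisfying (B1), whether or not (2.1) holds, $E\|\hat\gamma-\gamma\|_X^2\to0$.*

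*(ii) For all $\alpha>1$ and $\nu,\Lambda,R>0$, there is $C<\infty$ such that, for all $n\ge2$,*

$$\sup_{\mathcal P}E\|\hat\gamma-\gamma\|_X^2\le C\,n^{-2\beta/(2\beta+1)}.$$

The rate cannot be improved, even in a linear submodel with known noise.

**Theorem 2.** *Fix $\Gamma$ with $\lambda_j=\Lambda j^{-\alpha}$. Let $\mathcal P_{\rm lin}\subset\mathcal P$ consist of the laws with this $\Gamma$, with $Y$ uniform on $[-1,1]$, and with $S=Ys$ for some finite linear combination $s$ of the $\varphi_j$. There is $c>0$ such that, for all $n$ and every estimator $\check\gamma$,*

$$\sup_{\mathcal P_{\rm lin}}E\|\check\gamma-\gamma\|_X^2\ge c\,n^{-2\beta/(2\beta+1)}.$$

Every law in $\mathcal P_{\rm lin}$ satisfies all the distributional assumptions of HBVT. So the minimax rate is the same on $\mathcal P_{\rm lin}$, on the part of $\mathcal P$ that they cover, and on all of $\mathcal P$. Nonlinearity, lack of smoothness, unrecorded constituents and an unknown covariance together cost only a constant factor.

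Part (i) of Theorem 1 gives consistency in quadratic risk with none of the smoothness, spectral or Gaussian assumptions of HBVT. Universally consistent procedures for such data are already known (Biau et al., 2005; Györfi and Weiss, 2021). The point of (i) is that the rate-optimal estimator is one of them. This matters because (B3) does not follow from the assumptions of HBVT.

Part (ii) also has a pointwise consequence. Suppose the estimator is updated only when $n$ is a power of two. Then

$$\sum_{k\ge1}k^{-2}\,2^{2k\beta/(2\beta+1)}\,|\hat\gamma_{2^k}(x)-\gamma(x)|^2$$

has a finite integral over the sample and $P_X(dx)$. Hence $\hat\gamma(x)-\gamma(x)=o(n^{-\beta/(2\beta+1)}\log n)$ almost surely, for $P_X$-almost every $x$.

## 3. A convex programming version

Computing $\hat\gamma$ requires an exhaustive search. Nearly the same rate can be reached by convex optimization when $\alpha$ and $\nu$ are given. The identity $\gamma=g/f$ can be written as $E\{Yf(X)-g(X)|X\}=0$, which is linear in $(f,g)$. We impose it by projection on a sieve, as is done for instrumental regression by Newey and Powell (2003).

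Let $L=L_n$, $U=U_{L_n,t_n}$, and $u_i=U(x_i)$ for $i>m$. Give degree $a$ to each variable in the block $u_{[a]}$. Let $V_l$ be the span of the monomials of total weighted degree $l$, and put $V=V_0+\dots+V_L$.

Identify a function with the vector of its values at the $u_i$, and multiply vectors coordinatewise. Write $\|v\|_N^2=N^{-1}\sum_{i>m}v_i^2$ and $y=(y_i)_{i>m}$. Let $\mathsf P$ be the orthogonal projection of $\mathbb R^N$ onto the vectors arising from $V$.

Fix $0<\delta<\beta/2$, and set $\beta'=\beta-\delta$ and $M=2^{\delta L}$. Over $f=\sum_{l\le L}f_l$ and $g=\sum_{l\le L}g_l$ with $f_l,g_l\in V_l$, solve

$$\begin{aligned}&\text{minimize }\ \|\mathsf P(yf-g)\|_N^2\\ &\text{subject to }\ f(u_i)\ge1,\quad |f_l(u_i)|\le M2^{-\beta'l},\quad |g_l(u_i)|\le M2^{-\beta'l}\quad\text{for all }i,l.\end{aligned}\tag{3.1}$$

The pair $(1,0)$ is feasible. Let $(\hat f,\hat g)$ be a measurable choice of solution, and put $\tilde\gamma=[\hat g/\hat f]\circ U$.

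**Theorem 3.** *Problem (3.1) is a convex quadratic program with $o(n)$ variables and $O(n\log n)$ linear constraints. There is $C=C(\alpha,\nu,\Lambda,R,\delta)$ such that*

$$\sup_{\mathcal P}E\|\tilde\gamma-\gamma\|_X^2\le C\,n^{-2\beta/(2\beta+1)+7\delta}.$$

## 4. Conclusion

Over the classes $\mathcal P$, the minimax rate for functional calibration is $n^{-2\beta/(2\beta+1)}$, and it can be attained adaptively. It depends on how regular the signals are relative to the noise, and not on how they vary with $Y$.

The results concern the estimators $\hat\gamma$ and $\tilde\gamma$. We do not claim that the original DBIC estimator attains the rate. The constants grow quickly with $R$, and finite-sample performance has not been studied. It remains open whether the exact rate can be attained in polynomial time. The question of a limit distribution, raised by HBVT, also remains open.

## 5. Appendix

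For a real random variable $\zeta$, $\|\zeta\|_q$ denotes its $L_q$ norm. Inequalities between operators are in the sense of quadratic forms. Two elementary facts are used repeatedly.

- If $\|\zeta\|_q\le\kappa\sqrt q$ for all $q\ge1$, then $Ee^{c|\zeta|}$ is bounded in terms of $c\kappa$. This follows by expanding the exponential.

- If $F>0$, $|G|\le F$ and $f\ge1$, then
$$\Big|\frac gf-\frac GF\Big|=\frac{|(g-G)+(G/F)(F-f)|}{f}\le|g-G|+|f-F|. \tag{5.1}$$
If also $F\ge1$, the same bound therefore holds for $\big|[g/f]-G/F\big|$ with any real $f$.

### Proof of Proposition 1

We use the following consequence of Theorem 9 of Koltchinskii and Lounici (2017).

**Lemma 1.** *Let $\xi$ be a centered random element of $\mathcal X$ with trace-class covariance $\Xi$, where $\|\Xi\|\le1$. Suppose that $\|\langle\xi,v\rangle\|_q\le\kappa\sqrt q\,\|\langle\xi,v\rangle\|_2$ for all $v$ and $q\ge1$. Let $\xi_1,\dots,\xi_m$ be independent copies of $\xi$. For $x\ge1$, with probability at least $1-e^{-x}$,*

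$$\Big\|m^{-1}\sum_i\xi_i\otimes\xi_i-\Xi\Big\|\le C_\kappa(\sqrt\epsilon+\epsilon),\qquad\epsilon=\frac{\operatorname{tr}\Xi+x}m .$$

In this proof, constants depend only on $(\alpha,\nu,\Lambda,R)$. Write $L=L_n$ and $t=t_n$. The three quantities $t^\nu$, $2^{-\beta L}$ and $(2^L/n)^{1/2}$ are of the same order.

By (B3), $S=\Gamma^{\nu+1/2}Z$ with $\|Z\|\le R$. With $K=E(Z\otimes Z)$,

$$\Sigma:=E(X\otimes X)=\Gamma+\Gamma^{\nu+1/2}K\Gamma^{\nu+1/2},\qquad\Gamma\le\Sigma\le C\Gamma. \tag{5.2}$$

For $v\in\mathcal X$, let $W(v)=\sum_j\lambda_j^{-1/2}\langle v,\varphi_j\rangle\langle X,\varphi_j\rangle$. The series converges almost surely, and it defines a jointly measurable function of $(v,X)$. It is the sum of $\langle v,\Gamma^\nu Z\rangle$ and a centered normal variable of variance $\|v\|^2$. Thus

$$\|W(v)\|_q\le C\sqrt q\,\|v\|,\qquad W(\Gamma^{1/2}w)=\langle w,X\rangle. \tag{5.3}$$

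*Comparison of the operators.* Apply Lemma 1 with $x=\log n$ to $(\Sigma+t)^{-1/2}X$ multiplied by an independent random sign. The moment condition follows from (5.2) and (5.3). The trace is at most

$$\sum_j\min(1,Cj^{-\alpha}/t)\le Ct^{-1/\alpha}\le C2^L.$$

We obtain an event $\Omega_n$ of probability at least $1-1/n$ on which

$$\|(\Sigma+t)^{-1/2}(\hat\Sigma-\Sigma)(\Sigma+t)^{-1/2}\|\le Ct^\nu. \tag{5.4}$$

Fix $x_1,\dots,x_m$ in this event. For $n\ge n_0$ the right side is at most $1/2$, so

$$\tfrac12(\Gamma+t)\le\tfrac12(\Sigma+t)\le\hat\Sigma+t\le C(\Gamma+t). \tag{5.5}$$

For $v\in\mathbb R^{2^L-1}$, we have $\langle v,U(X)\rangle=\langle w_v,X\rangle$, where $w_v=\sum_jv_j(\hat\lambda_j+t)^{-1/2}\hat\varphi_j$. By (5.5), $\|\Gamma^{1/2}w_v\|^2\le2\|v\|^2$. Together with (5.3), this proves (i).

For $1\le a\le L+1$, put $\tau_a=2^{-\alpha a}$, so that $t\le C\tau_a$. Let $\Pi_a$ be the projection onto the orthogonal complement of $\{\hat\varphi_j:j<2^{a-1}\}$. It commutes with $\hat\Sigma$. By (5.5) and the min–max principle,

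$$\|\Pi_a(\hat\Sigma+t)\|\le C\tau_a,\qquad\|\Pi_a(\Sigma+t)^{1/2}\|\le C\tau_a^{1/2}. \tag{5.6}$$

*Construction of the slopes.* We construct a bounded linear map $z\mapsto w$ such that, for $\|z\|\le2R$ and $a\le L+1$,

$$\|\Gamma^{1/2}w-\Gamma^\nu z\|\le Ct^\nu,\qquad\|\Pi_a(\hat\Sigma+t)^{1/2}w\|\le C\tau_a^\nu=C2^{-\beta a}. \tag{5.7}$$

Suppose first that $\nu\le1/2$, and take $w=(\Gamma+t)^{-1}\Gamma^{\nu+1/2}z$. The first bound follows from $t\lambda^\nu/(\lambda+t)\le t^\nu$. The function $x\mapsto x^{1-2\nu}$ is operator monotone, so (5.5) gives

$$\|(\hat\Sigma+t)^{1/2-\nu}w\|\le C\|(\Gamma+t)^{1/2-\nu}w\|\le C\|z\|.$$

Since $\|\Pi_a(\hat\Sigma+t)^\nu\|\le C\tau_a^\nu$, the second bound follows.

Suppose now that $\nu>1/2$, and take $w=\Gamma^{\nu-1/2}z$. The first bound is trivial. By (5.6), the second follows from the case $s=\nu-1/2$ of

$$\|\Pi_a\Gamma^s\|\le C\tau_a^s,\qquad0\le s\le\nu+1/2. \tag{5.8}$$

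To prove (5.8), note that (5.4) and (5.6) give $\|\Pi_a(\Sigma-\hat\Sigma)\|\le C\tau_a^{\nu+1/2}$. For $1\le s\le\nu+1/2$, (5.2) gives

$$\Sigma\Gamma^{s-1}=\Gamma^s(I+B_1B_2),\qquad B_1=\Gamma^{\nu+1/2-s}K^{1/2},\quad B_2=K^{1/2}\Gamma^{\nu-1/2+s}.$$

Here $B_2B_1=K^{1/2}\Gamma^{2\nu}K^{1/2}\ge0$. So $I+B_1B_2$ has the inverse $I-B_1(I+B_2B_1)^{-1}B_2$, whose norm is at most $1+\|B_1\|\|B_2\|\le C$. Therefore

$$\|\Pi_a\Gamma^s\|\le C\|\Pi_a\Sigma\Gamma^{s-1}\|\le C\tau_a\|\Pi_a\Gamma^{s-1}\|+C\tau_a^{\nu+1/2}. \tag{5.9}$$

Taking $s=1$ proves (5.8) for $s=1$. For $0\le s\le1$, Jensen's inequality gives $\|\Gamma^sv\|\le\|\Gamma v\|^s$ for unit vectors $v$, so $\|\Pi_a\Gamma^s\|\le\|\Pi_a\Gamma\|^s$. Finitely many applications of (5.9) cover the remaining $s$. This establishes (5.7) in both cases.

Define the linear map

$$b(z)=\big((\hat\lambda_j+t)^{1/2}\langle w,\hat\varphi_j\rangle\big)_{j<2^L}.$$

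By (5.7), $\|b(z)_{[a]}\|\le\rho2^{-\beta a}$ for a constant $\rho$. Also $\langle b(z),U(X)\rangle=W(v_z)$, where $v_z=\Gamma^{1/2}(I-\Pi_{L+1})w$. By (5.5) and (5.7),

$$\|v_z-\Gamma^\nu z\|\le Ct^\nu+\sqrt2\,\|(\hat\Sigma+t)^{1/2}\Pi_{L+1}w\|\le C2^{-\beta L}. \tag{5.10}$$

*Conclusion.* By the Cameron–Martin formula, the density of $X$ given $(Y,Z)=(y,z)$ with respect to $P_0$ is $\exp\{W(\Gamma^\nu z)-\|\Gamma^\nu z\|^2/2\}$. Hence $\gamma(X)=G/F$ almost surely, where

$$F=\int e^{W(\Gamma^\nu z)}d\mu_0,\qquad G=\int y\,e^{W(\Gamma^\nu z)}d\mu_0,$$

and $\mu_0$ is the probability measure proportional to $e^{-\|\Gamma^\nu z\|^2/2}P_{Y,Z}(dy,dz)$.

Translating $z$ does not change $G/F$. We may thus assume that $\int z\,d\mu_0=0$ and that $\|z\|\le2R$ on the support of $\mu_0$. The image $\mu$ of $\mu_0$ under $(y,z)\mapsto(y,b(z))$ then belongs to $\mathcal M(L,\beta,\rho)$. By (5.3) and (5.10),

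$$\|e^{W(v_z)}-e^{W(\Gamma^\nu z)}\|_2\le\|W(v_z-\Gamma^\nu z)\|_4\big(\|e^{W(v_z)}\|_4+\|e^{W(\Gamma^\nu z)}\|_4\big)\le C2^{-\beta L}.$$

Minkowski's inequality gives the same bound for $\|f_\mu(U(X))-F\|_2$ and $\|g_\mu(U(X))-G\|_2$. Since $f_\mu\ge1$, (5.1) proves (ii). □

### Proof of Proposition 2

For $\mathbf a=(a_1,\dots,a_k)\in\{1,\dots,J\}^k$, write

$$A=\sum_ia_i,\qquad s=A-\max_ia_i .$$

Let $\mathcal C_{\mathbf a}$ be the convex hull of the polynomials $\prod_{i\le k}\langle v_i,u_{[a_i]}\rangle$ with all $\|v_i\|\le1$. It is compact and symmetric, and its span has dimension at most $2^A$. If $Q$ is $\kappa$-sub-Gaussian, Hölder's inequality gives

$$\|h\|_{L_2(Q)}\le(\kappa\sqrt{2k})^k,\qquad h\in\mathcal C_{\mathbf a}. \tag{5.11}$$

The next lemma improves on the dimension count by a factor $2^{-\tau s}$. This factor makes the interactions between blocks summable.

**Lemma 2.** *Let $0<\eta<1$ and $0<\tau\le1/2$. There is a finite set $\mathcal H_{\mathbf a}(\eta)$ of polynomials with*

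$$\log|\mathcal H_{\mathbf a}(\eta)|\le3\tau^{-1}k\,2^{A-\tau s}\eta^{-3\tau}$$

*such that, for every $\kappa$ and every $\kappa$-sub-Gaussian $Q$, each $h\in\mathcal C_{\mathbf a}$ is within $\eta(3\kappa\sqrt k)^k$ of $\mathcal H_{\mathbf a}(\eta)$ in $L_2(Q)$.*

*Proof of Lemma 2:* We give two constructions, neither of which depends on $Q$.

First, by comparing volumes, $\mathcal C_{\mathbf a}$ is covered by at most $(3/\eta)^{2^A}$ translates of $\eta\,\mathcal C_{\mathbf a}$. By (5.11), their centers have the required accuracy. The logarithm of their number is at most $H_1=3\tau^{-1}2^A\eta^{-\tau}$.

Second, let $\mathcal S_a$ be a $1/2$-net of the unit ball of $\mathbb R^{2^{a-1}}$, contained in that ball, with at most $5^{2^{a-1}}$ points. By successive approximation, every point of the ball equals $\sum_{j\ge0}2^{-j}v^{(j)}$ with $v^{(j)}\in\mathcal S_a$. So the ball lies in $2\operatorname{conv}\mathcal S_a$.

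Let $\mathcal A$ be the set of products $\prod_i\langle v_i,u_{[a_i]}\rangle$ with $v_i\in\mathcal S_{a_i}$. By multilinearity, each $h\in\mathcal C_{\mathbf a}$ equals $2^kE\xi$ for some random element $\xi$ of $\mathcal A$. Let $\bar\xi$ be the average of $q=\lceil\eta^{-2}\rceil$ independent copies of $\xi$. By (5.11),

$$E\|2^k\bar\xi-h\|_{L_2(Q)}^2\le4^k(\kappa\sqrt{2k})^{2k}/q\le\eta^2(3\kappa\sqrt k)^{2k}.$$

So the averages of $q$ elements of $2^k\mathcal A$ have the required accuracy. The logarithm of their number is at most $q\log|\mathcal A|\le H_2=2k\,2^{A-s}\eta^{-2}$.

Take the smaller of the two sets, and use $\min(H_1,H_2)\le H_1^{1-\tau}H_2^\tau$. □

*Proof of Proposition 2:* Expanding the exponential gives the pointwise absolutely convergent series

$$g_\mu=\int y\,d\mu+\sum_{k\ge1}\ \sum_{\mathbf a\in\{1,\dots,J\}^k}\frac{\rho^k2^{-\beta A}}{k!}\,h_{\mathbf a}, \tag{5.12}$$

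where

$$h_{\mathbf a}(u)=\int y\prod_{i\le k}\langle\rho^{-1}2^{\beta a_i}b_{[a_i]},u_{[a_i]}\rangle\,d\mu .$$

Each $h_{\mathbf a}$ belongs to $\mathcal C_{\mathbf a}$. The same expansion holds for $f_\mu$, with $y$ replaced by 1. Set

$$\sigma=\frac1{24\beta+4},\qquad\tau=2\sigma,\qquad c=\sum_{a\ge1}2^{-\sigma a},\qquad D=(2c)^{4\beta},$$

$$\Delta=A-L-\sigma s,\qquad\eta_{\mathbf a}=D^k2^{2\beta\Delta}.$$

Then $\tau\le1/2$, $3\tau\le1/(4\beta)$ and $D\ge1$. Call $\mathbf a$ *active* if $\eta_{\mathbf a}<1$. An active $\mathbf a$ has $\Delta<0$, hence $(1-\sigma)A<L$. So there are finitely many of them.

Let $\mathcal G$ be the set of polynomials of the form (5.12) in which:

- the constant term is a multiple of $2^{-\beta L}$ in $[-1,1]$;
- $h_{\mathbf a}\in\mathcal H_{\mathbf a}(\eta_{\mathbf a})$ for active $\mathbf a$;
- $h_{\mathbf a}=0$ for all other $\mathbf a$.

Put $\mathcal N=\{[g/f]:f,g\in\mathcal G\}$.

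Both bounds rest on the following inequality, valid for $\epsilon,\epsilon'>0$:

$$\sum_{\mathbf a\in\{1,\dots,J\}^k}2^{-\epsilon|\Delta|-\epsilon's}\le\frac{2k}{1-2^{-\epsilon}}\Big(\sum_{a\ge1}2^{-\epsilon'a}\Big)^{k-1}. \tag{5.13}$$

To see it, fix the position of the first largest entry of $\mathbf a$, and fix the other $k-1$ entries, whose sum is $s$. As the largest entry varies, $\Delta$ takes distinct values in a translate of $\mathbb Z$. The sum of $2^{-\epsilon|\Delta|}$ over these values is at most $2/(1-2^{-\epsilon})$. Summing over the other entries and the position gives (5.13).

*Cardinality.* For active $\mathbf a$,

$$2^{A-\tau s}\eta_{\mathbf a}^{-3\tau}\le2^{L+\Delta-\sigma s}\,\eta_{\mathbf a}^{-1/(4\beta)}=2^L(2c)^{-k}\,2^{-|\Delta|/2-\sigma s}.$$

By Lemma 2 and (5.13), with $C$ an absolute constant,

$$\log|\mathcal G|\le\log(3\cdot2^{\beta L})+C\tau^{-1}2^L\sum_{k\ge1}k^22^{-k}.$$

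Since $|\mathcal N|\le|\mathcal G|^2$, this gives $\log|\mathcal N|\le C_1(\beta)2^L$.

*Accuracy.* For every $\mathbf a$,

$$2^{-\beta A}\min(\eta_{\mathbf a},1)\le D^k2^{-\beta(L+\Delta+\sigma s)}\min(2^{2\beta\Delta},1)=D^k\,2^{-\beta L}\,2^{-\beta|\Delta|-\beta\sigma s}.$$

Use Lemma 2 for the active terms of (5.12) and (5.11) for the others. By (5.13), the distance in $L_2(Q)$ from $g_\mu$ to $\mathcal G$ is at most

$$2^{-\beta L}\Big\{1+\frac2{1-2^{-\beta}}\sum_{k\ge1}\frac{k\,(3\rho\kappa D\sqrt k)^k}{k!}\Big(\sum_{a\ge1}2^{-\beta\sigma a}\Big)^{k-1}\Big\}.$$

Since $k^{k/2}/k!\le e^kk^{-k/2}$, the series converges locally uniformly in $(\beta,\rho\kappa)$. The same bound holds for $f_\mu$. As $f_\mu\ge1$ and $|g_\mu|\le f_\mu$, (5.1) completes the proof. □

### Proof of Proposition 3

We work conditionally on $x_1,\dots,x_m$. The weights satisfy $\sum_he^{-\ell(h)}\le(e-1)^{-5}\le1$.

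Put $d_h=\|h-\gamma\|_X^2$ and $\zeta_{h,i}=(y_i-h(x_i))^2-(y_i-\gamma(x_i))^2$ for $i>m$. Then $|\zeta_{h,i}|\le4$, $E\zeta_{h,i}=d_h$ and $E\zeta_{h,i}^2\le16d_h$. Since $e^{-x}\le1-x+x^2$ for $|x|\le1$, we get $Ee^{-\zeta_{h,i}/32}\le e^{-d_h/64}$. Therefore

$$E\sum_h\exp\Big\{\frac{Nd_h}{64}-\frac1{32}\sum_{i>m}\zeta_{h,i}-\ell(h)\Big\}\le1.$$

Keep only the term $h=\hat\gamma$ and apply Jensen's inequality. By the definition of $\hat\gamma$, for every candidate $h$,

$$\frac N{64}Ed_{\hat\gamma}\le E\Big\{\frac1{32}\sum_{i>m}\zeta_{\hat\gamma,i}+\ell(\hat\gamma)\Big\}\le\frac{Nd_h}{32}+\ell(h).\qquad\square$$

### Proof of Theorem 1

*Part (i).* Fix $\epsilon>0$. We first find a function

$$\gamma_0(x)=\frac{\sum_{i\le k}\bar y_ic_ie^{\langle v_i,x\rangle}}{\sum_{i\le k}c_ie^{\langle v_i,x\rangle}},\qquad|\bar y_i|\le1,\quad c_i>0,$$

with $\|\gamma-\gamma_0\|_X\le\epsilon$.

Approximate $\gamma$ in $L_2(P_X)$ by a Lipschitz function $\gamma_1$ with values in $[-1,1]$. Take a compact set of probability close to one, and a finite $\eta$-net $z_1,\dots,z_k$ of it. The average of the values $\gamma_1(z_i)$ with weights proportional to $e^{-s\|x-z_i\|^2}$ has the required form, because $e^{-s\|x\|^2}$ cancels. As $s\to\infty$, the total weight of the $z_i$ farther than $2\eta$ from $x$ tends to zero, uniformly on the compact set. Taking $\eta$ small and then $s$ large gives $\gamma_0$.

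Let $B=\max_i\|v_i\|$, so that $\gamma_0$ is $2B$-Lipschitz. Let $\Sigma=E(X\otimes X)$, with eigenvalues $\lambda_j(\Sigma)$. Let $\hat P$ be the projection onto the span of $\hat\varphi_1,\dots,\hat\varphi_p$, where $p=2^J-1$. Then

$$\int\|x-\hat Px\|^2dP_X=\operatorname{tr}\Sigma-\operatorname{tr}(\Sigma\hat P)\le\sum_{j>p}\lambda_j(\Sigma)+2p\|\hat\Sigma-\Sigma\|.$$

The law of large numbers for Hilbert–Schmidt operators gives $\|\hat\Sigma-\Sigma\|\to0$ almost surely. So we can fix $J$ such that, with probability tending to one,

$$\|\gamma_0-\gamma_0\circ\hat P\|_X\le\epsilon\qquad\text{and}\qquad\|\hat\Sigma\|\le\|\Sigma\|+1 .$$

Work on this event, and let $U=U_{J,1/2}$. Then $\langle v_i,\hat Px\rangle=\langle b_i,U(x)\rangle$ with $\|b_i\|\le B(\|\Sigma\|+2)^{1/2}$. After centering the $b_i$, we have $\gamma_0\circ\hat P=\gamma_\mu\circ U$ with $\mu\in\mathcal M(J,1,\rho)$. Here $\rho$ is a nonrandom integer that does not depend on $n$.

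Choose $B'$ with $P(\|X\|>B')\le\min(\epsilon^2/4,1/2)$. Since $\|U(x)\|\le\sqrt2\|x\|$, the law of $U(X)$ given $\|X\|\le B'$ is $\sqrt2B'$-sub-Gaussian. Apply Proposition 2 to this law with a large fixed $L$. It gives $h_0\in\mathcal N(J,L,1,\rho)$ with $\|h_0\circ U-\gamma_\mu\circ U\|_X\le2\epsilon$.

This candidate is within $4\epsilon$ of $\gamma$, and its weight does not depend on $n$. The loss never exceeds 4, so Proposition 3 gives $\limsup_nE\|\hat\gamma-\gamma\|_X^2\le32\epsilon^2$.

*Part (ii).* As the loss is bounded, we may assume $n\ge n_0$. Take $\rho$ from Proposition 1, and choose

$$J=L=L_n,\qquad l_1=\lceil\beta L\rceil,\qquad l_2=\lceil2\rho\rceil,\qquad l_3=\lceil\alpha L\rceil .$$

Since $\beta\le l_1/L\le\beta+1/L$, we have $\mathcal M(L,\beta,\rho)\subset\mathcal M(L,l_1/L,l_2)$. The constants of Proposition 2 are bounded for exponents in $[\beta,\beta+1]$.

On $\Omega_n$, Propositions 1 and 2 thus give a candidate $h$ with $\|h-\gamma\|_X\le C2^{-\beta L}$ and $\ell(h)\le C2^L$. By Proposition 3,

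$$E\|\hat\gamma-\gamma\|_X^2\le C2^{-2\beta L}+\frac{C2^L}n+\frac4n\le Cn^{-2\beta/(2\beta+1)}.\qquad\square$$

### Proof of Theorem 2

We use Assouad's method (see Tsybakov, 2009). Let $d=\lceil n^{1/(2\beta+1)}\rceil$ and $\epsilon=\min(1,R\Lambda^\nu)d^{-\beta}$. For $\omega\in\{-1,1\}^d$, take

$$S=Y\epsilon d^{-1/2}\sum_{j\le d}\omega_j\lambda_j^{1/2}\varphi_j .$$

Assumption (B3) holds because $\epsilon\lambda_d^{-\nu}\le R$.

Under $P_0$, the variables $\xi_j=\lambda_j^{-1/2}\langle x,\varphi_j\rangle$ are independent and standard normal. Put $\zeta_\omega=\epsilon d^{-1/2}\sum_{j\le d}\omega_j\xi_j$. By Jensen's inequality,

$$\frac{dP_X}{dP_0}=\frac12\int_{-1}^1e^{y\zeta_\omega-y^2\epsilon^2/2}dy\ge e^{-1/6}.$$

The regression function is $\gamma_\omega=\psi(\zeta_\omega)$, where $\psi(z)$ is the mean of the density proportional to $e^{yz-y^2\epsilon^2/2}$ on $[-1,1]$. The derivative $\psi'(z)$ is the variance of that density. It is nonnegative, and it exceeds a positive absolute constant for $|z|\le1$. Gaussian integration by parts gives

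$$\int\gamma_\omega\xi_j\,dP_0=\bar c\,\epsilon d^{-1/2}\omega_j,\qquad\bar c=\int\psi'(\epsilon\xi_1)\,dP_0\ge c_0>0,$$

with $c_0$ absolute.

We may assume $|\check\gamma|\le1$. Let $\hat\omega_j\in\{-1,1\}$ be the sign of $\int\check\gamma\xi_j\,dP_0$. By Bessel's inequality,

$$\|\check\gamma-\gamma_\omega\|_X^2\ge e^{-1/6}c_0^2\,\frac{\epsilon^2}d\sum_{j\le d}1\{\hat\omega_j\ne\omega_j\}.$$

If $\omega$ and $\omega'$ differ in one coordinate, the Kullback–Leibler divergence between the two laws of the sample is $2n\epsilon^2/(3d)\le2/3$. By Pinsker's inequality, their total variation distance is at most $3^{-1/2}$. So for each $j$, the probability that $\hat\omega_j\ne\omega_j$, averaged over $\omega$, is at least $(1-3^{-1/2})/2>1/5$. The average risk is therefore at least $e^{-1/6}c_0^2\epsilon^2/5$, which is of order $n^{-2\beta/(2\beta+1)}$. □

### Proof of Theorem 3

The following lemma is obtained by integrating the tail bound in Theorem 11.2 of Györfi et al. (2002), with the covering bound in their Theorem 9.4.

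**Lemma 3.** *Let $\mathcal F$ be a class of functions from $\mathbb R^p$ to $[-1,1]$ whose subgraphs have VC dimension at most $v$, where $v\ge2$. Let $|h_0|\le1$. If $\|\cdot\|_N$ is the empirical norm of $N\ge2$ independent draws from $Q$, then*

$$E\sup_{h\in\mathcal F}\big(\|h-h_0\|_{L_2(Q)}-2\|h-h_0\|_N\big)_+^2\le Cv\,\frac{\log N}N,$$

*where $C$ is an absolute constant.*

Constants may now also depend on $\delta$, and we may assume that $n$ is large. Counting monomials with their generating function, evaluated at $z=2^{-1-\delta}$, gives

$$d:=\dim V\le z^{-L}\prod_{a\ge1}(1-z^a)^{-2^{a-1}}\le C2^{(1+\delta)L}=o(n).$$

The product converges because $2z<1$. The program has $2d$ variables and $O(NL)$ constraints, which proves the first assertion.

Fix $x_1,\dots,x_m$ in $\Omega_n$. Take $\mu$ from Proposition 1, and write $f^*,g^*,\gamma^*$ for $f_\mu,g_\mu,\gamma_\mu$.

*A feasible point.* Let $f_l^*(u)$ be the coefficient of $z^l$ in the entire function

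$$z\mapsto\int\exp\Big(\sum_az^a\langle b_{[a]},u_{[a]}\rangle\Big)d\mu .$$

Define $g_l^*$ in the same way, with a factor $y$ in the integral. Then $f_l^*,g_l^*\in V_l$, $f^*=\sum_{l\ge0}f_l^*$ and $g^*=\sum_{l\ge0}g_l^*$. Cauchy's formula on $|z|=2^{\beta'}$ shows that $|f_l^*|$ and $|g_l^*|$ are at most $2^{-\beta'l}H$, where

$$H(u)=\frac1{2\pi}\int_0^{2\pi}\!\!\int\exp\Big(\sum_a2^{\beta'a}\cos(a\phi)\langle b_{[a]},u_{[a]}\rangle\Big)d\mu\,d\phi .$$

The exponent has the form $\langle v,u\rangle$ with $\|v\|^2\le\rho^2\sum_a4^{-\delta a}$. By Proposition 1(i), every moment of $H(u_i)$ is bounded by a constant. Since $M$ grows like a power of $n$, Markov's inequality with a high moment shows that the event

$$\mathcal E=\Big\{\max_{i>m}H(u_i)\le M/2\Big\}$$

has probability at least $1-C/n$.

Put $f^0=2\sum_{l\le L}f_l^*$ and $g^0=2\sum_{l\le L}g_l^*$. On $\mathcal E$, they differ from $2f^*$ and $2g^*$ by at most $CM2^{-\beta'L}$ at each $u_i$. This bound tends to zero, and $2f^*\ge2$. So $(f^0,g^0)$ is feasible, and

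$$\|\gamma^*f^0-g^0\|_N\le CM2^{-\beta'L}. \tag{5.14}$$

*The stochastic term.* Let $\varepsilon_i=y_i-\gamma(x_i)$ and $\varepsilon_i'=\gamma(x_i)-\gamma^*(u_i)$. Define

$$T=\|\varepsilon'\|_N+\sup\Big\{\|\mathsf P(\varepsilon f)\|_N:\ f\in V,\ \max_i|f(u_i)|\le1\Big\}.$$

The supremum is that of the bilinear form $N^{-1}\sum_i\varepsilon_if(u_i)h(u_i)$ over two unit balls of dimension at most $d$. The ball for $f$ is in the maximum norm, and the ball for $h$ is in $\|\cdot\|_N$.

This supremum is at most twice the maximum over $1/4$-nets of the two balls, each with at most $9^d$ points. Given the $x_i$, Hoeffding's lemma shows that each value of the form is sub-Gaussian with variance proxy $1/N$. With Proposition 1(ii), this gives

$$ET^2\le C2^{-2\beta L}+Cd/n\le C2^{-(2\beta-\delta)L}. \tag{5.15}$$

Every feasible $f$ satisfies $\max_i|f(u_i)|\le CM$, and hence $\|\mathsf P((y-\gamma^*)f)\|_N\le CMT$. Put $w=\gamma^*\hat f-\hat g$. By (5.14) and the optimality of $(\hat f,\hat g)$, on $\mathcal E$,

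$$\|\mathsf Pw\|_N\le\|\mathsf P(yf^0-g^0)\|_N+CMT\le CM(2^{-\beta'L}+T). \tag{5.16}$$

*Removing the projection.* We have

$$f^*w=g^*\hat f-f^*\hat g=\sum_{l\ge0}\sum_{l'\le L}(g_l^*\hat f_{l'}-f_l^*\hat g_{l'}).$$

The terms with $l+l'\le L$ belong to $V$. On $\mathcal E$, the absolute values of the others add up to at most $M^2\sum_{j>L}(j+1)2^{-\beta'j}$ at each $u_i$. Hence

$$\|(I-\mathsf P)(f^*w)\|_N\le CM^2L2^{-\beta'L}.$$

Since $1\le f^*(u_i)\le CM$ on $\mathcal E$,

$$\|w\|_N^2\le\langle w,f^*w\rangle_N\le CM\|\mathsf Pw\|_N\|w\|_N+CM^2L2^{-\beta'L}\|w\|_N .$$

With (5.16), this gives $\|w\|_N\le CM^2(L2^{-\beta'L}+T)$ on $\mathcal E$.

As $\hat f(u_i)\ge1$, we have $\big|[\hat g/\hat f]-\gamma^*\big|\le|w|$ at each $u_i$. By (5.15),

$$E\big\|[\hat g/\hat f]-\gamma^*\big\|_N^2\le CL^22^{-(2\beta-6\delta)L}+C/n\le C2^{-(2\beta-7\delta)L}. \tag{5.17}$$

*Conclusion.* For $f,g\in V$, the subgraph $\{(u,s):s<[g/f](u)\}$ is a fixed Boolean combination of the sets

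$$\{g-sf>0\},\quad\{g-s>0\},\quad\{f-1>0\},\quad\{s<-1\},\quad\{s<1\}.$$

Each is the positivity set of an element of a fixed vector space of dimension at most $2d$. By Sauer's lemma, the subgraphs have VC dimension at most $Cd$.

Lemma 3 therefore transfers (5.17) to the norm $\|\cdot\|_X$. The additional term $Cd\log n/n$ is also at most $C2^{-(2\beta-7\delta)L}$. Adding the error in Proposition 1(ii), and the contribution $4/n$ from the complement of $\Omega_n$, completes the proof. □
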